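# The discrete Nerlove-Arrow model with many goods: which lags guarantee a turnpike?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We replace geometric depreciation in the discrete Nerlove-Arrow model by nonnegative, exponentially decaying lags with a positive first weight. Goods fall into finitely many classes, each with its own lag, strictly convex cost and compact convex set of investments. The payoff is concave and differentiable. For given lags and a given interest rate we prove a dichotomy, decided by a linear condition. Either every such model has a turnpike, whatever the number of goods, or every smooth diffeomorphism of a closed manifold is reproduced exactly, at regular intervals, by optimal paths of some strongly concave model with sufficiently many goods. The first case holds at all interest rates if and only if each lag is dominated, from age one on, by an average of its own delayed copies, with weights common to all classes. For single-peaked lags this means that every peak is at age zero.

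**Keywords:** Nerlove-Arrow, distributed lags, turnpike, optimal cycles, optimal chaos.

**JEL Classification:** C61, E22, M37.

## 1 Introduction

In the model of Nerlove and Arrow (1962) a firm invests in a stock of goodwill that depreciates at a constant rate. Artzrouni and Cassagnard (2010) solve the discrete version for a concave payoff. Over a long horizon the stock moves to a stationary value, the turnpike, and leaves it only near the end.

Their result does not need a small interest rate. This is unusual. General turnpike theorems require the rate to lie below a bound that depends on the payoff (McKenzie, 1976; Scheinkman, 1976), although separability can sometimes replace patience (Scheinkman, 1978). With enough impatience, any smooth map can be an optimal policy (Boldrin and Montrucchio, 1986).

Constant depreciation is a strong assumption. Advertising may take time to reach its full effect (Mann, 1975; Gozzi, Marinelli and Savin, 2009; Jin et al., 2017), and machines and trees have their own age profiles. Particular profiles are known to produce persistent oscillations (Benhabib and Rustichini, 1991; Mitra, Ray and Roy, 1991). Faggian, Gozzi and Kort (2021) determine the steady states of a vintage capital model with concave revenue and convex costs, and give sufficient conditions for their stability.

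Here we determine exactly which lags, at which interest rates, guarantee a turnpike for all concave payoffs, all strictly convex costs and any number of goods. We also show that when the guarantee fails, optimal paths can follow any smooth invertible dynamics. Boldrin and Montrucchio choose the discount factor and a general reduced-form payoff to fit the dynamics. In our result the interest rate, the lags and the form "payoff of stocks minus cost of investment" are fixed in advance. In exchange we need many goods, and one step of the dynamics takes several periods.

Our criterion uses the multipliers of Zames and Falb (1968) and Willems and Brockett (1968). Kharitenko and Scherer (2022) showed that the multiplier test for a causal feedback loop with one nonlinearity is equivalent to a gain bound that is uniform over all dimensions. We borrow their idea of combining duality with a free choice of dimension. Our system looks both forward and backward in time and has several nonlinearities. Our criterion is an identity, with no margin of strictness.

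Section 2 sets up the model. Section 3 gives the assumptions and two preliminary results. Section 4 states the dichotomy (Proposition 3) and the classification at all interest rates (Proposition 4). Section 5 applies them to familiar lags, and Section 6 discusses their limits. The proofs of the propositions are in the Appendix.

## 2 Nerlove-Arrow model with distributed lags

### 2.1 Formulation

There are $n$ classes of goods. Class $\ell$ contains $d_\ell\ge1$ goods that share a lag $w^\ell=(w^\ell_0,w^\ell_1,\dots)$. In period $t$ the firm invests $u^\ell_t\in U_\ell\subset\mathbb R^{d_\ell}$ at the cost $c_\ell(u^\ell_t)$. The stocks are

$$K^\ell_t=\sum_{j\ge0}w^\ell_j\,u^\ell_{t-j}.\tag{1}$$

Symbols without the index $\ell$ denote the full vectors in $\mathbb R^d$, where $d=\sum_\ell d_\ell$. Let $r>0$ be the interest rate and $\gamma=1/(1+r)$. Given a bounded history $(u_t)_{t<0}$ and a horizon $k\le\infty$, the firm maximizes

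$$\sum_{t=0}^{k-1}\gamma^t\Big(\pi(K_t)-\sum_{\ell=1}^n c_\ell(u^\ell_t)\Big).\tag{2}$$

The model of Artzrouni and Cassagnard has one good, $w_j=(1-\delta)^j$ and $c(u)=\beta u$. Its one-period delay amounts to replacing $\pi$ by $\gamma\pi$.

### 2.2 Optimality conditions

Let $W_\ell(\zeta)=\sum_j w^\ell_j\zeta^j$, and let $L$ be the shift $(Lu)_t=u_{t-1}$. Then $K^\ell=W_\ell(L)u^\ell$. We put $c_\ell=+\infty$ outside $U_\ell$.

Under the assumptions of Section 3.1 there is a unique optimal plan, by compactness and strict concavity. It is characterized by

$$q_t=\nabla\pi(K_t),\qquad p^\ell_t=\sum_{j\ge0}\gamma^jw^\ell_j\,q^\ell_{t+j}\in\partial c_\ell(u^\ell_t)\qquad(0\le t<k),\tag{3}$$

where $q_t=0$ for $t\ge k$. Necessity follows by varying one $u_t$. Sufficiency follows by summing the tangent inequalities for $\pi$ and the $c_\ell$.

The steady state is defined by

$$K^{*\ell}=W_\ell(1)u^{*\ell},\qquad q^*=\nabla\pi(K^*),\qquad p^{*\ell}=W_\ell(\gamma)q^{*\ell}\in\partial c_\ell(u^{*\ell}).\tag{4}$$

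It exists and is unique, because (4) says that $u^*$ maximizes the strictly concave function

$$\pi\big(W_1(1)u^1,\dots,W_n(1)u^n\big)-\sum_\ell \frac{W_\ell(1)}{W_\ell(\gamma)}\,c_\ell(u^\ell).$$

## 3 Assumptions and preliminary results

### 3.1 Assumptions

Throughout, $C$ and $c$ denote positive constants that may change from line to line. The lags satisfy

$$w^\ell_0>0,\qquad 0\le w^\ell_j\le C\rho^j\quad\text{for some }0<\rho<1.$$

Given the lags and $r$, a *model* consists of:

- the dimensions $d_\ell$ and nonempty compact convex sets $U_\ell$;
- continuous, strictly convex costs $c_\ell$ on $U_\ell$;
- a concave, continuously differentiable payoff $\pi$ on $\mathbb R^d$.

The sets $U_\ell$ can express irreversibility and per-period limits on investment. A model is *regular* if $\nabla\pi$ is Lipschitz and the $c_\ell$ are strongly convex.

A model *has a turnpike* if, for all $\varepsilon,H>0$, the number of periods $0\le t<k$ in which the optimal plan satisfies

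$$|u_t-u^*|+|K_t-K^*|\ge\varepsilon$$

is bounded uniformly over all horizons $k\le\infty$ and all histories bounded by $H$. In particular, every infinite-horizon optimal plan then converges to the steady state.

### 3.2 Multipliers and certificates

A *multiplier* is a function on the unit circle of the form

$$M(\zeta)=\kappa+\sum_{j\in\mathbb Z,\ j\ne0}h_j(1-\zeta^j),\qquad \kappa\ge0,\quad h_j\ge0,\quad \sum_j h_j<\infty.\tag{5}$$

Equivalently, its Fourier coefficients are real and summable, those of nonzero index are nonpositive, and $M(1)\ge0$.

The *multiplier condition* holds if there are multipliers $M_0,\dots,M_n$, not all zero, such that

$$M_0(\zeta)\,W_\ell(\zeta)=M_\ell(\zeta)\,W_\ell(\gamma\zeta)\qquad(|\zeta|=1,\ \ \ell=1,\dots,n).\tag{6}$$

We write $\kappa_\ell$ and $h^\ell_j$ for the parameters of $M_\ell$.

For finitely supported real sequences $A^1,\dots,A^n$ on $\mathbb Z$, put

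$$x(j)=\sum_\ell\sum_{i\ge0}w^\ell_iA^\ell(i+j),\qquad y^\ell(j)=\sum_{i\ge0}\gamma^iw^\ell_iA^\ell(i+j).\tag{7}$$

We call $(A^\ell)$ a *certificate* if

$$x(0)-x(j)\ge1,\qquad y^\ell(j)-y^\ell(0)\ge1\qquad\text{for all }j\ne0\text{ and all }\ell.\tag{8}$$

The sequences (7) are summable. Letting $j\to\infty$ in (8) therefore gives $x(0)\ge1$ and $y^\ell(0)\le-1$.

**Proposition 1.** *Either the multiplier condition holds or a certificate exists, but not both.*

*Proof.* See Appendix A.1. □

### 3.3 An estimate along optimal plans

Take an optimal plan and a finite interval $I=[t_1,t_2]\subset[0,k)$. Let $\hat u,\hat K,\hat q,\hat p$ agree with the plan on $I$ and with the steady state elsewhere. Put $\tilde u=\hat u-u^*$, and define $\tilde K,\tilde q,\tilde p$ in the same way. The gaps in the tangent inequalities are

$$D_0(t,s)=\pi(\hat K_t)+\langle\hat q_t,\hat K_s-\hat K_t\rangle-\pi(\hat K_s),$$

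$$D_\ell(t,s)=c_\ell(\hat u^\ell_s)-c_\ell(\hat u^\ell_t)-\langle\hat p^\ell_t,\hat u^\ell_s-\hat u^\ell_t\rangle.$$

Given multipliers satisfying (6), we set

$$\sigma_t=\sum_{\ell=1}^n\kappa_\ell\langle\tilde p^\ell_t,\tilde u^\ell_t\rangle+\sum_{\ell=0}^n\sum_{j\ne0}h^\ell_jD_\ell(t,t-j).\tag{9}$$

Every term in (9) is nonnegative. Truncation to $I$ creates the errors

$$f^\ell=\tilde K^\ell-W_\ell(L)\tilde u^\ell,\qquad \bar f^\ell=\tilde p^\ell-W_\ell(\gamma L^{-1})\tilde q^\ell,\qquad E=\|f\|_1+\|\bar f\|_1.\tag{10}$$

Finally, let $\eta_s=|u_s-u^*|+|q_s-q^*|$ for $s\in\mathbb Z$, with undefined values of $u_s$ and $q_s$ taken to be $0$.

**Proposition 2.** *Assume the multiplier condition. With $C$ depending only on the lags and the multipliers,*

$$\sum_t\sigma_t\le CE\big(\|\tilde u\|_\infty+\|\tilde q\|_\infty\big),\qquad E\le C\sum_s\big(\rho^{|s-t_1|}+\rho^{|s-t_2|}\big)\eta_s.\tag{11}$$

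*The numbers $\kappa_0,\dots,\kappa_n$ are all positive or all zero. If they are zero, then for each $\ell\ge1$ the set $\{j:h^0_j+h^\ell_j>0\}$ is nonempty, and $w^\ell$ is supported on the multiples of its greatest common divisor $\tau_\ell$.*

*Proof.* See Appendix A.2. □

## 4 Main result

**Proposition 3.** *Fix lags as in Section 3.1 and an interest rate $r>0$.*

***Case C1: the multiplier condition (6) holds.*** *Then every model has a turnpike. For a regular model there is $\theta<1$ such that, for all horizons and all histories bounded by $H$,*

$$|u_t-u^*|+|K_t-K^*|\le C_H\big(\theta^t+\theta^{k-t}\big)\qquad(0\le t<k).\tag{12}$$

***Case C2: the multiplier condition fails.*** *Then the following hold for the infinite horizon.*

*(a) Robust cycles. For every large $N$ there is a regular model, with $N$ goods in each class and each $U_\ell$ the unit simplex, and a history from which it is optimal to put the whole investment of each class into its $N$ goods in turn. The same plan remains optimal for all uniformly close histories and all $C^1$-close concave payoffs.*

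*(b) Arbitrary dynamics. Let $\Omega\subset\mathbb R^m$ be a compact $C^\infty$ manifold without boundary, and let $g$ be a $C^\infty$ diffeomorphism of $\Omega$. For every large $N$ there are a regular model with $d_\ell=N(2m+1)$ and a bi-Lipschitz embedding $\Phi:\Omega\to\mathbb R^d$ with the following property. For each $\omega\in\Omega$ there is a history whose optimal plan satisfies*

$$K_{iN}=\Phi\big(g^i(\omega)\big),\qquad i=0,1,2,\dots\tag{13}$$

*One can take $U_\ell=[0,\xi]^{d_\ell}$, with $\pi$ strongly concave, and with $\pi$ and the $c_\ell$ increasing on the feasible range.*

*Proof.* See Appendices A.3 and A.4. □

If $g$ is a hyperbolic automorphism of the torus, (b) gives optimal chaos. Thus a single model without a turnpike forces the existence of chaotic models with the same lags and the same interest rate.

The lags for which Case C1 holds regardless of the interest rate have an explicit description.

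**Proposition 4.** *For lags as in Section 3.1, Case C1 holds at every $r>0$ if and only if there are numbers $b_j\ge0$ with $\sum_{j\ge1}b_j\le1$ such that*

$$w^\ell_i\le\sum_{j=1}^i b_j\,w^\ell_{i-j}\qquad\text{for all }i\ge1\text{ and all }\ell.\tag{14}$$

*If there are no such numbers, Case C2 holds at every sufficiently large $r$.*

*Proof.* See Appendix A.5. □

## 5 Application

### 5.1 Single-peaked lags

Suppose that each lag is nondecreasing up to some age and nonincreasing afterwards. By induction, (14) implies $w^\ell_i\le w^\ell_0$, so each lag must be nonincreasing. Conversely, nonincreasing lags satisfy (14) with $b_1=1$. Hence *single-peaked lags guarantee a turnpike at all interest rates exactly when none of them has a hump*. The size of the hump does not matter.

For example, the Pascal lag $W(\zeta)=(1-a\zeta)^{-m}$ passes the test if and only if $ma\le1$. The delayed adstock $w_j=a^{(j-j_0)^2}$ of Jin et al. (2017) passes it if and only if $j_0\le1/2$. In both examples $0<a<1$.

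### 5.2 Lags with echoes

Monotonicity is not necessary in general. If $K_t=u_t+\sum_j b_jK_{t-j}$, with finitely many $b_j\ge0$ of sum less than $1$, then (14) holds with equality. Such a lag can have many peaks.

The weights in (14) must be common to all classes. For $0<a\le1$, each of the lags $(1,a)$ and $(1,0,a)$ passes the test alone. Together they require $b_1\ge a$ and $b_2\ge a$, so they pass it if and only if $a\le1/2$.

### 5.3 Low interest rates

*If no $W_\ell$ vanishes on the unit circle, Case C1 holds for all small $r$.* The bound on $r$ is thus independent of the payoff, the costs and the number of goods.

To prove this, choose $\varrho<1$ so that the $W_\ell$ are analytic and nonzero near the annulus $\varrho^2\le|\zeta|\le\varrho^{-2}$. Put

$$M_0(\zeta)=\sum_{j\ne0}\varrho^{|j|}(1-\zeta^j),\qquad M_\ell(\zeta)=M_0(\zeta)\frac{W_\ell(\zeta)}{W_\ell(\gamma\zeta)}.$$

As $\gamma\to1$, Cauchy's estimates show that the $j$th Laurent coefficient of $W_\ell(\zeta)/W_\ell(\gamma\zeta)-1$ is $o(1)\varrho^{2|j|}$, uniformly in $j$. For $j\ne0$ the $j$th coefficient of $M_\ell$ is therefore $-(1+o(1))\varrho^{|j|}$. Since $M_\ell(1)=0$, the function $M_\ell$ is a multiplier.

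### 5.4 Failure with a single good

Let $n=1$. Suppose that $W$ has a zero in $\gamma<|\zeta|<1$ and none on the two boundary circles. Then $W(\zeta)W(\gamma/\zeta)$ has a nonzero winding number on the unit circle. It therefore equals some $-\chi<0$ at a point $e^{i\varphi}\ne1$.

Take $\pi(K)=-K^2/2$, $c(u)=\chi u^2/2$ and $U=[-2,2]$. The plan $u_t=\cos\varphi t$, with its own past as history, satisfies (3) for $k=\infty$. So the turnpike fails with one good, and we are in Case C2.

For the two-period lag $w=(1,a)$ this gives a complete answer: *Case C2 holds if and only if $1<a<1+r$.* In that range the zero $-1/a$ lies in the annulus. For $a\le1$ Proposition 4 applies. For $a\ge1+r$, Eq. (6) holds with

$$M_0=\gamma(1-\zeta^{-1})\Big(1+\frac{\zeta^{-1}}{\gamma a}\Big),\qquad M_1=(1-\zeta^{-1})\Big(1+\frac{\zeta^{-1}}a\Big).$$

## 6 Discussion

Condition (14) identifies the property of geometric depreciation that makes the turnpike independent of the interest rate. The effect of an investment at any positive age must be no greater than a fixed average of its earlier effects.

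The necessity of (6) and (14) refers to models with an unrestricted number of goods. For a fixed number, in particular for one good, the conditions are sufficient, but we do not claim that they are necessary. In Case C2 the cycles in (a) are robust, but we have not shown that the invariant set in (b) attracts nearby histories.

The proofs use the additivity of costs across classes. They do not cover nonconcave payoffs or random shocks.

## A Appendix

### A.1 Proof of Proposition 1

For a multiplier $M$ and a sequence $z$ vanishing at infinity, write

$$M[z]=\kappa z(0)+\sum_{j\ne0}h_j\big(z(0)-z(j)\big).$$

Substituting (7) gives

$$M_0[x]-\sum_\ell M_\ell[y^\ell]=\sum_\ell\sum_sA^\ell(s)\,[\zeta^s]\big(M_0(\zeta)W_\ell(\zeta)-M_\ell(\zeta)W_\ell(\gamma\zeta)\big),\tag{15}$$

where $[\zeta^s]$ extracts the $s$th Fourier coefficient. For a certificate and multipliers that are not all zero, the left side is positive. Under (6) the right side is zero. So the two alternatives exclude each other.

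Suppose that there is no certificate. Let $Z$ be the one-point compactification of $\mathbb Z\setminus\{0\}$. As $(A^\ell)$ varies, the tuples

$$\big(x(0)-x(\cdot),\ y^1(\cdot)-y^1(0),\ \dots,\ y^n(\cdot)-y^n(0)\big)$$

form a linear subspace of $C(Z)^{n+1}$. It misses the open cone of strictly positive tuples, since such a tuple could be scaled to satisfy (8).

By the Hahn-Banach and Riesz theorems, the subspace is annihilated by a nonzero tuple of finite nonnegative measures on $Z$. Take their masses at $j$ as $h^\ell_j$ and their masses at infinity as $\kappa_\ell$. Then (15) vanishes for all $(A^\ell)$, which is (6). □

### A.2 Proof of Proposition 2

Inner products of sequences include summation over $t$. Since the hatted sequences are constant outside $I$, telescoping gives

$$\sum_tD_0(t,t-j)=-\langle\tilde q,(1-L^j)\tilde K\rangle,\qquad \sum_tD_\ell(t,t-j)=\langle\tilde p^\ell,(1-L^j)\tilde u^\ell\rangle.$$

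Also $\langle\tilde q,\tilde K\rangle\le0$ by concavity. Hence

$$\sum_t\sigma_t\le\sum_\ell\Big(\langle\tilde p^\ell,M_\ell(L)\tilde u^\ell\rangle-\langle\tilde q^\ell,M_0(L)\tilde K^\ell\rangle\Big).$$

Insert (10). The adjoint of $W_\ell(\gamma L^{-1})$ is $W_\ell(\gamma L)$, so the main terms cancel by (6). What remains is

$$\sum_\ell\Big(\langle\bar f^\ell,M_\ell(L)\tilde u^\ell\rangle-\langle\tilde q^\ell,M_0(L)f^\ell\rangle\Big).$$

The multipliers have summable coefficients, and the first inequality in (11) follows.

Next,

$$f^\ell_t=\sum_jw^\ell_j\big(1_I(t)-1_I(t-j)\big)(u^\ell_{t-j}-u^{*\ell}),$$

$$\bar f^\ell_t=\sum_j\gamma^jw^\ell_j\big(1_I(t)-1_I(t+j)\big)(q^\ell_{t+j}-q^{*\ell}).$$

If $1_I(s\pm j)\ne1_I(s)$, then $j\ge\min(|s-t_1|,|s-t_2|)$. Summing the geometric tails gives the second inequality.

At $\zeta=1$, Eq. (6) reads $\kappa_0W_\ell(1)=\kappa_\ell W_\ell(\gamma)$. So the $\kappa$'s vanish together. Moreover $M_0\not\equiv0$. Otherwise all the $M_\ell$ would vanish, since $W_\ell(\gamma\zeta)$ has finitely many zeros on the circle. If the $\kappa$'s are zero, some $h^0_j$ is therefore positive.

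Let $\zeta_0$ be a primitive $\tau_\ell$th root of unity. Both $M_0$ and $M_\ell$ are invariant under $\zeta\mapsto\zeta_0\zeta$. Using (6) at $\zeta$ and at $\zeta_0\zeta$ gives

$$W_\ell(\zeta)W_\ell(\gamma\zeta_0\zeta)=W_\ell(\zeta_0\zeta)W_\ell(\gamma\zeta)$$

on an arc where $M_0\ne0$. By analyticity this holds throughout the disk. Near $0$, the function $W_\ell(\zeta_0\zeta)/W_\ell(\zeta)$ is thus invariant under $\zeta\mapsto\gamma\zeta$, so it equals its value $1$ at the origin. Hence $w^\ell_j=0$ unless $\tau_\ell$ divides $j$. □

### A.3 Proof of Proposition 3, Case C1

**The turnpike.** Fix $H$ and $\varepsilon$. Call a period *bad* if $|u_t-u^*|+|K_t-K^*|\ge\varepsilon$. The sequences $u,K,q,p$ are bounded uniformly over horizons and histories. By (11), $\sum_t\sigma_t\le C$ uniformly over plans and intervals.

Suppose that intervals $I$ can contain arbitrarily many bad periods. For each integer $R$, the sum over all bad $t$ of $\sum_{|s-t|\le R}\sigma_s$ is at most $(2R+1)C$. So we can find a plan, an interval and a bad period $t\in I$, more than $R$ periods from both ends, with

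$$\sum_{|s-t|\le R}\sigma_s\le1/R.$$

Shift this period to $0$, let $R\to\infty$, and take a pointwise convergent subsequence. By dominated convergence and the closedness of the graph of $\partial c_\ell$, the limit satisfies (1) and (3) on all of $\mathbb Z$. Its period $0$ is bad, and every term of (9) vanishes.

If the $\kappa$'s are positive, then $\langle p^\ell_t-p^{*\ell},u^\ell_t-u^{*\ell}\rangle=0$ for all $t$ and $\ell$. Strict convexity gives $u\equiv u^*$, a contradiction.

Suppose that the $\kappa$'s are zero.

- If $h^\ell_j>0$ with $\ell\ge1$, then $D_\ell(t,t-j)=0$. So $u^\ell$ has period $j$.
- If $h^0_j>0$, the tangent plane of $\pi$ at $K_t$ also touches at $K_{t-j}$. So $q$ has period $j$, and hence so does $p$. By strict convexity $p^\ell_t$ determines $u^\ell_t$, so $u$ has period $j$.

Thus $u^\ell$ has period $\tau_\ell$. By Proposition 2,

$$W_\ell(L)u^\ell=W_\ell(1)u^\ell,\qquad W_\ell(\gamma L)u^\ell=W_\ell(\gamma)u^\ell.$$

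Summing over a common period of all the sequences, we obtain

$$\sum_\ell\frac{W_\ell(1)}{W_\ell(\gamma)}\sum_t\langle p^\ell_t-p^{*\ell},u^\ell_t-u^{*\ell}\rangle=\sum_t\langle q_t-q^*,K_t-K^*\rangle\le0.$$

Again $u\equiv u^*$, a contradiction.

**An estimate for regular models.** Let $\|\cdot\|$ be the $\ell^2$ norm. Put $X=\|\tilde u\|+E$ and $Y=\sqrt{EX}$, so that $E\le Y\le X$. By (10) and the Lipschitz property of $\nabla\pi$, we have $\|\tilde K\|+\|\tilde q\|\le CX$. So (11) gives $\sum_t\sigma_t\le CY^2$.

We claim that

$$\|\tilde u\|^2\le CXY.\tag{16}$$

If the $\kappa$'s are positive, this follows at once from strong convexity. Suppose that they are zero. Regularity gives the standard inequalities

$$D_\ell(t,s)\ge c|\hat u^\ell_t-\hat u^\ell_s|^2,\qquad D_0(t,s)\ge c|\hat q_t-\hat q_s|^2,\qquad |\hat u^\ell_t-\hat u^\ell_s|\le C|\hat p^\ell_t-\hat p^\ell_s|.$$

If $h^\ell_j>0$, the first one yields $\|(1-L^j)\tilde u^\ell\|\le C_jY$. If $h^0_j>0$, the second yields the same bound for $\tilde q$. Then (10) yields it for $\tilde p$, and the third inequality yields it for $\tilde u$.

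Since $\tau_\ell$ is an integer combination of finitely many such $j$, we get $\|(1-L^{i\tau_\ell})\tilde u^\ell\|\le CiY$ for $i\ge1$. By Proposition 2 and the decay of the lags,

$$\|W_\ell(L)\tilde u^\ell-W_\ell(1)\tilde u^\ell\|+\|W_\ell(\gamma L)\tilde u^\ell-W_\ell(\gamma)\tilde u^\ell\|\le CY.$$

Together with (10), this gives

$$c\|\tilde u\|^2\le\sum_\ell\frac{W_\ell(1)}{W_\ell(\gamma)}\langle\tilde p^\ell,\tilde u^\ell\rangle\le\langle\tilde q,\tilde K\rangle+CXY\le CXY,$$

which is (16).

It follows that $X^2\le CXY$, and hence $X\le CE$. By (11) and the Cauchy-Schwarz inequality,

$$\sum_{s\in I}\eta_s^2\le C\sum_s\big(\rho^{|s-t_1|}+\rho^{|s-t_2|}\big)\eta_s^2.\tag{17}$$

Here $C$ does not depend on $I$, the horizon or the history.

**Exponential decay.** Fix $t$. Put $T=\min(t,k-1-t)$ and $z_i=\eta_{t-i}^2+\eta_{t+i}^2$. Applying (17) to $[t-s,t+s]$ gives

$$\sum_{i=0}^sz_i\le C\sum_{i\ge0}\rho^{|i-s|}z_i\qquad(0\le s\le T).$$

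Let $\sqrt\rho\le\vartheta<1$ and $S=\sum_{i\ge0}\vartheta^iz_i$. Multiply by $(1-\vartheta)\vartheta^s$ and sum over $0\le s\le T$. This gives

$$\sum_{i=0}^T(\vartheta^i-\vartheta^{T+1})z_i\le(1-\vartheta)C_1S,$$

with $C_1$ independent of $\vartheta$.

Fix $\vartheta$ so that $(1-\vartheta)C_1\le1/2$. The $z_i$ are bounded in terms of $H$, so

$$\eta_t^2\le S\le C_H(T+1)\vartheta^T.$$

This proves (12) for $u$, with any $\theta\in(\sqrt\vartheta,1)$. Since $\theta>\rho$, Eq. (1) gives the same bound for $K$. □

### A.4 Proof of Proposition 3, Case C2

We construct the paths and their prices first, and then fit a payoff and costs to them. For the last step we use Theorem 1.3 of Azagra and Mudarra (2017):

> Let $\psi:Z\to\mathbb R$ and $\Gamma:Z\to\mathbb R^d$ be given on a set $Z\subset\mathbb R^d$. Suppose that, for some $c>0$ and all $z,z'\in Z$,
> $$\psi(z')-\psi(z)-\langle\Gamma(z),z'-z\rangle\ge c\,|\Gamma(z')-\Gamma(z)|^2.$$
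> Then there is a convex function on $\mathbb R^d$, with Lipschitz gradient, that has values $\psi$ and gradients $\Gamma$ on $Z$.

By Proposition 1 there is a certificate. For each class let $\nu_\ell\ge1$ be an index with $w^\ell_{\nu_\ell}>0$, if one exists. Choose $J\ge\max_\ell\nu_\ell$ so that the certificate is supported in $[-J,J]$, and let $N>2J$. In Steps 1 to 3, constants are independent of $N$, and $o(1)$ refers to $N\to\infty$.

**Step 1: a clock.** Let $e_t$ be the standard basis of $\mathbb R^N$, indexed modulo $N$. Put

$$\bar K^\ell_t=\sum_iw^\ell_ie_{t-i},\qquad \bar q^\ell_t=-\sum_jA^\ell(j)e_{t-j},\qquad \bar p^\ell_t=\sum_i\gamma^iw^\ell_i\bar q^\ell_{t+i}.$$

Then

$$\langle\bar q_t,\bar K_{t-s}\rangle=-\sum_{i\in\mathbb Z}x(s+iN),\qquad \langle\bar p^\ell_t,e_{t-s}\rangle=-\sum_{i\in\mathbb Z}y^\ell(s+iN).$$

For $|s|\le N/2$, the terms with $i\ne0$ contribute $o(1)$ uniformly. By (8), for large $N$ and $t'\not\equiv t \pmod N$,

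$$\langle\bar q_t,\bar K_{t'}-\bar K_t\rangle\ge\tfrac12,\qquad \langle\bar p^\ell_t,e_t-e_{t'}\rangle\ge\tfrac12.\tag{18}$$

This already proves (a). Prescribe the value $0$ and the gradient $\bar q_t$ for $\pi$ at each $\bar K_t$. By (18), the extension theorem applies to $-\pi$. Let $U_\ell$ be the convex hull of the $e_t$, and let $c_\ell(u)=|u|^2/8$. Then

$$\langle\bar p^\ell_t-e_t/4,\ e_t-e_{t'}\rangle\ge\tfrac14\qquad(t'\not\equiv t).$$

So the plan $u^\ell_t=e_t$, with its own past as history, satisfies (3) with a margin. Small changes in the history and in $\nabla\pi$ change $p$ by a uniformly small amount, so (3) continues to hold.

**Step 2: goods that carry the dynamics.** Write $t=iN+s$ with $0\le s<N$. Let $v_t(\omega)\in(\mathbb R^{2m})^N$ vanish outside block $s$, and let that block be

$$\big((1-s/N)\,g^i(\omega),\ (s/N)\,g^{i+1}(\omega)\big).$$

Call a family of functions or one-forms on $\Omega$ *equivariant* if its member $t+N$ is the pullback by $g$ of its member $t$. The family $(v_t)$ is equivariant. The norm of an equivariant family is the largest $C^1$ norm of its members $0,\dots,N-1$.

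Pullback by $g^{\pm1}$ is a bounded operator. So there is a constant $\Lambda\ge1$ such that member $t$ has $C^1$ norm at most $\Lambda^{1+|t|/N}$ times the norm of the family. We may also assume that $\|v_t\|_{C^2}\le C\Lambda^{1+|t|/N}$.

Fix a class and omit its index. Put

$$V_t=\sum_iw_iv_{t-i},\qquad F_t=\tfrac12\sum_iw_iA(i)|v_{t-i}|^2,\qquad G_t=\tfrac12y(0)|v_t|^2.$$

We seek an equivariant $C^1$ family $Q_t:\Omega\to(\mathbb R^{2m})^N$ such that, with $P_t=\sum_i\gamma^iw_iQ_{t+i}$,

$$\langle Q_t,dV_t\rangle=dF_t,\qquad \langle P_t,dv_t\rangle=dG_t.\tag{19}$$

The series for $V_t$ and $P_t$ converge in $C^2$ and $C^1$ respectively, once $\rho\Lambda^{1/N}<1$.

For an equivariant family of one-forms $\alpha$, let $\alpha^\sharp_t$ be the vector tangent to $v_t(\Omega)$ that satisfies $\langle\alpha^\sharp_t,dv_t\rangle=\alpha_t$. The embeddings $\omega\mapsto((1-a)\omega,\,a\,g(\omega))$, $0\le a\le1$, form a compact family. Hence $\alpha\mapsto\alpha^\sharp$ is bounded uniformly in $N$.

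With two unknown equivariant families of one-forms $\alpha$ and $\beta$, we set

$$Q_t=\sum_{|j|\le J}Q_{t,j},\qquad Q_{t,j}=A(j)v_{t-j}+1_{j=0}\,\alpha^\sharp_t+1_{j=\nu}\,\beta^\sharp_{t-\nu}.$$

The vector $Q_{t,j}$ lies in block $t-j$ modulo $N$. Since distinct blocks are orthogonal,

$$\langle Q_t,dV_t\rangle=\sum_{i\equiv j}w_i\langle Q_{t,j},dv_{t-i}\rangle,\qquad \langle P_t,dv_t\rangle=\sum_{i\equiv j}\gamma^iw_i\langle Q_{t+i,j},dv_t\rangle.$$

Here $i\ge0$, $|j|\le J$, and congruences are modulo $N$. The terms with $i=j$ add up to $(dF_t,dG_t)+\mathcal T(\alpha,\beta)_t$, where

$$\mathcal T(\alpha,\beta)_t=\big(w_0\alpha_t+w_\nu\beta_{t-\nu},\ \ w_0\alpha_t+\gamma^\nu w_\nu\beta_t\big).$$

The other terms, which we call *distant*, have $i\ge N-J$. They define an affine map $\mathcal R(\alpha,\beta)$. Its constant term and its linear part have norm at most

$$C\sum_{i\ge N-J}\rho^i\Lambda^{i/N}=o(1).$$

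The equation $\mathcal T(\alpha,\beta)=(\chi,\chi')$ is solved by

$$w_\nu\beta_t=\sum_{i\ge0}\gamma^{i\nu}(\chi-\chi')_{t+(i+1)\nu},\qquad w_0\alpha_t=\chi_t-w_\nu\beta_{t-\nu}.$$

This right inverse is bounded uniformly in $N$ once $\gamma\Lambda^{1/N}\le(1+\gamma)/2$. By the contraction principle, $\mathcal T(\alpha,\beta)+\mathcal R(\alpha,\beta)=0$ has a solution of norm $o(1)$. That solution gives (19).

If the class has no index $\nu$, there are no distant terms, and $Q_{t,j}=A(j)v_{t-j}$ already gives (19).

**Step 3: curvature.** Take $\omega,\omega'\in\Omega$, and put

$$\Delta_t=|v_t(\omega')-v_t(\omega)|,\qquad \delta_i=|g^i(\omega')-g^i(\omega)|.$$

For $0\le s\le N$, the number $\Delta_{iN+s}$ is the length of the vector $((1-s/N)\delta_i,(s/N)\delta_{i+1})$. Since $g$ is bi-Lipschitz,

$$\Delta_t\ge c|\omega'-\omega|,\qquad |\Delta_{t+1}-\Delta_t|\le\frac CN|\omega'-\omega|\qquad(-N\le t<N).\tag{20}$$

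Let $0\le t<N$. For each class we have

$$F_t(\omega')-F_t(\omega)-\langle Q_t(\omega),V_t(\omega')-V_t(\omega)\rangle=\tfrac12\sum_iw_iA(i)\Delta_{t-i}^2+R_1,\tag{21}$$

$$G_t(\omega')-G_t(\omega)-\langle P_t(\omega),v_t(\omega')-v_t(\omega)\rangle=\tfrac12y(0)\Delta_t^2+R_2.\tag{22}$$

The remainders collect the distant terms and the terms in $\alpha^\sharp$ and $\beta^\sharp$. As functions of $\omega'$ they have $C^2$ norm $o(1)$, uniformly in $t$ and $\omega$. They vanish at $\omega'=\omega$, and by (19) so do their differentials. Taylor's formula gives

$$|R_1|+|R_2|\le o(1)\,|\omega'-\omega|^2.$$

By (20), the sum of (21) over all classes equals $(x(0)/2+o(1))\Delta_t^2$. Likewise (22) equals $(y^\ell(0)/2+o(1))\Delta_t^2$. Recall that $x(0)\ge1$ and $y^\ell(0)\le-1$. For large $N$, the first quantity is therefore at least $c|\omega'-\omega|^2$, and the second is at most $-c|\omega'-\omega|^2$.

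**Step 4: the model.** Fix such an $N$. For $\varepsilon>0$, define the following functions of $\omega$:

$$u^\ell_t=(e_t,\varepsilon v_t),\quad K^\ell_t=(\bar K^\ell_t,\varepsilon V^\ell_t),\quad q^\ell_t=(\bar q^\ell_t,-\varepsilon Q^\ell_t),\quad p^\ell_t=(\bar p^\ell_t,-\varepsilon P^\ell_t).$$

They satisfy (1) and the linear relation between $p$ and $q$ in (3). For $0\le t<N$ and $\omega\in\Omega$, prescribe:

- for $\pi$ at $K_t(\omega)$, the value $-\varepsilon^2\sum_\ell F^\ell_t(\omega)$ and the gradient $q_t(\omega)$;
- for $c_\ell$ at $u^\ell_t(\omega)$, the value $-\varepsilon^2G^\ell_t(\omega)$ and the gradient $p^\ell_t(\omega)$.

Consider the gaps in the tangent inequalities for $-\pi$ and for $c_\ell$, between $(t,\omega)$ and $(t',\omega')$. If $t=t'$, they are at least $c\varepsilon^2|\omega'-\omega|^2$ by Step 3. If $t\ne t'$, they are at least $1/2-O(\varepsilon^2)$ by (18).

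Fix a small $\varepsilon$. Then all gaps are at least $c\,\mathrm{dist}^2$, where

$$\mathrm{dist}=|\omega'-\omega|+1_{t\ne t'}.$$

The maps $u,K,q,p$ are Lipschitz for this distance. Adding the gaps in the two directions gives

$$c\,\mathrm{dist}^2\le|q_{t'}(\omega')-q_t(\omega)|\;|K_{t'}(\omega')-K_t(\omega)|.$$

So $(t,\omega)\mapsto K_t(\omega)$ is bi-Lipschitz, and the same argument applies to $u^\ell$. In particular, the prescriptions are unambiguous.

For small $\mu>0$, the data for $-\pi-\mu|K|^2$ and for $c_\ell-\mu|u^\ell|^2$ still have gaps of at least $c\,\mathrm{dist}^2$. They therefore satisfy the hypothesis of the extension theorem. We obtain a strongly concave $\pi$ and strongly convex $c_\ell$, all with Lipschitz gradients.

Let $U_\ell$ be a cube containing all the $u^\ell_t(\omega)$ in its interior. By equivariance, (3) holds for all $t$. Hence $(u_t(\omega))_{t\ge0}$ is the optimal plan for the history $(u_t(\omega))_{t<0}$. Eq. (13) holds with $\Phi=K_0$.

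A translation of $u$, with the corresponding translation of $K$, turns the cubes into $[0,\xi]^{d_\ell}$. Finally, add $\lambda$ times the sum of the coordinates of $K$ to $\pi$, and $\lambda W_\ell(\gamma)$ times the sum of the coordinates of $u^\ell$ to $c_\ell$. This preserves (3) for $k=\infty$. For large $\lambda$ it makes $\pi$ and the $c_\ell$ increasing on the feasible range. □

### A.5 Proof of Proposition 4

**Sufficiency.** Let $B$ be any power series with nonnegative coefficients, $B(0)=0$ and $B(1)\le1$. Since $B(\gamma)\le\gamma<1$,

$$\frac{1-B(\zeta)}{1-B(\gamma\zeta)}=1-\big(B(\zeta)-B(\gamma\zeta)\big)\sum_{i\ge0}B(\gamma\zeta)^i.\tag{23}$$

The coefficients of nonzero index are nonpositive and summable, and the value at $1$ is nonnegative. So (23) is a nonzero multiplier.

Assume (14). Put $B_0(\zeta)=\sum_jb_j\zeta^j$, and define $B_\ell$ by

$$(1-B_0)\,W_\ell=w^\ell_0\,(1-B_\ell).$$

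Then $B_\ell(0)=0$ and $B_\ell(1)\le1$, and (14) says that $B_\ell$ has nonnegative coefficients. For $\ell=0,\dots,n$, let $M_\ell$ be the multiplier (23) built from $B_\ell$. Both sides of (6) then equal

$$\frac{w^\ell_0\,(1-B_\ell(\zeta))}{1-B_0(\gamma\zeta)}.$$

**Necessity.** The sequences $b\ge0$ with $\sum_jb_j\le1$ form a compact set for pointwise convergence. Each inequality in (14) defines a closed subset. So if (14) has no solution, a finite subsystem has none.

By the minimax theorem there are then finitely supported sequences $a^\ell\ge0$, carried by $i\ge1$, such that

$$\sum_{\ell,i}a^\ell(i)\Big(w^\ell_i-\sum_{j=1}^ib_jw^\ell_{i-j}\Big)>0\qquad\text{for every such }b.$$

Let $x_a$ be the sequence $x$ of (7) with $A=a$. Taking $b=0$, and then $b$ concentrated at $j$, gives

$$x_a(0)>0,\qquad x_a(0)>x_a(j)\quad(j\ge1).$$

Since $x_a$ vanishes at infinity, it attains its maximum on a finite set of nonpositive integers. Off that set it lies below the maximum by a fixed positive amount. Let $j_-$ and $j_+$ be the least and the greatest maximizer, and put

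$$A^\ell(i)=a^\ell(i+j_-)+a^\ell(i+j_+)-\varepsilon1_{i=0}.$$

Then $x(j)=x_a(j+j_-)+x_a(j+j_+)+O(\varepsilon)$, uniformly in $j$. For $j\ne0$, at least one of $j+j_-$ and $j+j_+$ is not a maximizer. So we can fix $\varepsilon>0$ with

$$\inf_{j\ne0}\big(x(0)-x(j)\big)>0.$$

Also $A^\ell(0)=-\varepsilon$, and $A^\ell(j)\ge0$ for $j\ne0$. Since $y^\ell=w^\ell_0A^\ell+O(\gamma)$ uniformly, for all small $\gamma$ we have

$$\inf_{j\ne0}\big(y^\ell(j)-y^\ell(0)\big)>0.$$

A positive multiple of $(A^\ell)$ is then a certificate. By Proposition 1, Case C2 holds. □
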